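# Axioms That Force Convex Loss Minimization in Learning from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Utilities are usually learned from pairwise comparisons by minimizing a loss, and axioms from social choice theory have been used to audit particular losses. We work in the other direction and determine every learning rule that the axioms allow. Take any continuous map from weighted comparison data on at least four alternatives to utilities. Suppose that it is strictly monotone, that it keeps an estimate on which two pooled datasets agree, and that it judges a pair by direct evidence when there is no indirect evidence. We prove that these maps are exactly the rules that balance weighted wins against weighted losses. Under two symmetry conditions, they are exactly the minimizers of a convex loss of utility differences, from an explicit class. No noise model, objective function or differentiability is assumed. For neutral rules, the third requirement can be replaced by nonbossiness. Two further ordinal axioms single out the Bradley–Terry maximum likelihood estimator.

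## 1 Introduction

Half a century ago, Smith [20] and Young [23] showed that the form of a voting rule can be deduced: symmetry, continuity and consistency across electorates leave only the positional scoring rules. Learning from pairwise comparisons developed in the opposite order. Since Zermelo [24] and Bradley and Terry [2], the practice has been to postulate a model, fit it, and ask afterwards whether the outcome is reasonable.

Noothigattu, Peters and Procaccia [16] carried out this audit for maximum likelihood estimators (MLEs) of random utility models. Their main theorem is a strong form of monotonicity: an extra comparison $a\succ b$ helps $a$ and hurts $b$ relative to *every* alternative. They also proved that these MLEs are Pareto efficient, and that they fail pairwise majority consistency and separability. Later work established monotonicity for other estimators [6, 7] and audited general losses in AI alignment [8].

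Each of these results starts from a given family of rules. We ask what lies outside those families:

> *Among all maps from pairwise comparisons to utilities, which ones share the basic normative properties of the MLE?*

### 1.1 Why Does a Characterization Matter?

When comparisons from people who disagree are pooled, the statistical case for the MLE is weak, and axioms are offered in its place [11, 16]. But checking axioms cannot show that a method is the right one, since a very different method might pass the same checks and more. A characterization tells a designer which choices remain.

The closest earlier results do not provide this. González-Díaz et al. [10] test a list of methods against a list of axioms. Slutzki and Volij [19] characterize one method, fair bets. Chebotarev and Shamis [4] show, for complete profiles, that self-consistent scores solve some monotone system of equations, which need not be additive. The derivations of Bradley–Terry surveyed in [12] begin with choice probabilities, an objective or an estimating equation. Myerson [14] and Gilboa and Schmeidler [9] derive additive scores from consistency, but those scores have no prescribed dependence on utility differences. For *scalar* statistics, estimating equations and losses have been axiomatized [1, 21], using the order of the real line. Here the output is a vector, and the main task is to show that a comparison acts only through the two alternatives it involves.

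### 1.2 Our Results

Besides continuity, we use three axioms.

- *Monotonicity:* the property of [16], with the proviso that a new comparison has some effect.
- *Reinforcement:* if two datasets yield the same utilities, so does their union.
- *Tree independence:* if the compared pairs form a tree, the utility difference of each such pair depends only on its own comparisons.

Our main result (Theorem 3.2) is that these axioms characterize the *flow rules*, which balance each alternative's weighted wins and losses. Adding neutrality and reversal symmetry characterizes convex loss minimization (Theorem 3.3). Every neutral flow rule exactly recovers the parameters of one random utility model, so the model is itself a consequence of the axioms.

Section 4 obtains the same neutral rules from nonbossiness in place of tree independence. Section 5 narrows the family to Bradley–Terry. Section 6 shows that the other three verdicts of [16] hold for every neutral rule satisfying the axioms.

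## 2 Model

Let $X$ be a set of $m\ge4$ alternatives. A *dataset* is an array $N=(N_{xy})_{x\ne y}$ of nonnegative reals such that the digraph $\{(x,y):N_{xy}>0\}$ is strongly connected. The entry $N_{xy}$ is the weight of the comparisons $x\succ y$. Real entries accommodate weighted data and population frequencies. Strong connectivity is the usual condition for a unique MLE to exist [16, Section 2].

We write $\Omega$ for the set of datasets, $n_{xy}=N_{xy}+N_{yx}$ for the *total* of a pair, and $E_{xy}$ for the array consisting of one comparison $x\succ y$. In a *tree dataset*, the pairs with positive total form a tree.

A *rule* is any map $f:\Omega\to V$, where $V$ is $\mathbb R^X$ modulo constant vectors. We call $f(N)$ the *value* of $N$, and abbreviate $\beta_{xy}=\beta_x-\beta_y$ and $f_{xy}=f_x-f_y$. A rule is *neutral* if it commutes with permutations of $X$. It is *reversal symmetric* if $f(N^\top)=-f(N)$.

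A *link* is an increasing homeomorphism $F:\mathbb R\to(0,1)$ with $F(t)+F(-t)=1$. As in [16], it defines the random utility model $\Pr(x\succ y)=F(\beta_{xy})$.

### 2.1 Flow Rules

A *weight system* consists of a constant $\kappa\in\mathbb R$ and continuous functions $\varphi_{xy}:\mathbb R^2\to(0,\infty)$ such that

- **(W1)** $\varphi_{xy}(s,t)$ is nonincreasing in $s$ and nondecreasing in $t$;
- **(W2)** $\varphi_{xy}(s+\tau,t+\tau)=\exp(\kappa\tau)\,\varphi_{xy}(s,t)$ for all $\tau$.

We write $\varphi_{xy}(\beta)$ for $\varphi_{xy}(\beta_x,\beta_y)$. This is the worth of a win of $x$ over $y$, and (W1) says that upsets are worth more.

**Definition 2.1.** *A rule $f$ is a* flow rule *if there is a weight system such that, for every dataset $N$, the value $f(N)$ is the unique $\beta\in V$ with*
$$\sum_{y\neq x}N_{xy}\,\varphi_{xy}(\beta)=\sum_{y\neq x}N_{yx}\,\varphi_{yx}(\beta)\qquad\text{for all }x.\tag{1}$$

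Three examples use a single function $\varphi$ for all pairs:

- The MLE of a differentiable, strictly log-concave link has $\varphi(s,t)=(F'/F)(s-t)$.
- The *expected-wins rule* of a link has $\varphi(s,t)=F(t-s)$. Here (1) reads $\sum_yN_{xy}=\sum_yn_{xy}F(\beta_{xy})$. For the logistic link, this is the Bradley–Terry MLE.
- *Fair bets* [5], the count-weighted form of Rank Centrality [15], has $\varphi(s,t)=\exp(t)$ and $\kappa=1$.

### 2.2 Existence and Uniqueness

The next two lemmas are proved in Appendix A.

**Lemma 2.2.** *Consider a weight system with $\varphi_{xy}=\varphi$ for all pairs. If $\kappa\ne0$, it defines a flow rule. If $\kappa=0$, write $\varphi(s,t)=g(s-t)$. Then it defines a flow rule if and only if $g$ is strictly decreasing and $g(t)/g(-t)\to0$ as $t\to\infty$.*

**Lemma 2.3.** *A flow rule determines its weight system up to one positive factor. It is neutral if and only if all $\varphi_{xy}$ coincide.*

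Together, the lemmas list all neutral flow rules. For such a rule, put $w(s,t)=\varphi(s,t)+\varphi(t,s)$ and $F(s-t)=\varphi(t,s)/w(s,t)$. Then (1) becomes
$$\sum_{y\ne x}w(\beta_x,\beta_y)\,\big(N_{xy}-n_{xy}F(\beta_{xy})\big)=0\qquad\text{for all }x.\tag{2}$$
Unique solvability on tree datasets makes $F$ a link. So the rule returns $\beta$ whenever the observed frequencies match the random utility model with link $F$ and parameters $\beta$.

## 3 Monotonicity and Reinforcement

Let $C_{ab}=\{\delta\in V:\delta_a\ge\delta_x\ge\delta_b\text{ for all }x\}$. These are the changes in which $a$ gains most and $b$ gains least.

**Definition 3.1.** *A rule $f$ is*

- monotone *if $f(N+tE_{ab})-f(N)\in C_{ab}\setminus\{0\}$ for all $N$, $a\neq b$ and $t>0$;*
- reinforcing *if $f(N)=f(N')$ implies $f(N+N')=f(N)$;*
- tree independent *if, among tree datasets with $n_{ab}>0$, the difference $f_{ab}(N)$ depends only on $(N_{ab},N_{ba})$.*

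Each axiom has a counterpart in [16]. Monotonicity is Definition 4.1 there, with the zero change excluded. Reinforcement relaxes the idea of separability, since it applies only when two datasets agree on the entire utility vector. Tree independence is a model-free analogue of Lemma 2.2 there. It imposes independence of irrelevant comparisons only when no second path joins $a$ and $b$.

**Theorem 3.2.** *A rule is continuous, monotone, reinforcing and tree independent if and only if it is a flow rule.*

Neutrality is not assumed, so the theorem also covers rules that use side information about the alternatives. In the symmetric case, an objective function appears.

**Theorem 3.3.** *A rule is continuous, monotone, reinforcing, tree independent, neutral and reversal symmetric if and only if*
$$f(N)=\operatorname*{argmin}_{\beta\in V}\ \sum_{x\ne y}N_{xy}\,\ell(\beta_x-\beta_y)$$
*for a differentiable, decreasing, strictly convex $\ell:\mathbb R\to\mathbb R$ with $\ell'(t)/\ell'(-t)\to0$ as $t\to\infty$. The loss is unique up to positive affine transformations.*

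The proofs are in Appendix B. Monotonicity of convex loss minimizers is essentially the argument of [16]; the new content is the converse.

Here is the plan. For each $\beta$ and each pair, some mixture of wins and losses leaves the estimate $\beta$ unchanged, and this mixture serves as a predicted probability. We then study the deviations from these predictions that the rule ignores. Monotonicity makes them the circulations of a weighted complete graph. At this stage, the weight of a pair could depend on all of $\beta$.

To exclude this, attach an alternative $d$ as a leaf and vary its record. The resulting curve of estimates is the same wherever $d$ is attached. Its increments therefore lie in $C_{dx}\cup C_{xd}$ for every $x$, so only $d$ moves. This yields a functional equation for the weights, whose solutions depend on two utilities and obey (W2).

**Example 3.4.** No axiom of Definition 3.1 can be dropped. Each rule below is continuous and neutral, and satisfies the other two axioms.

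- The rule $f_x=\log\sum_yN_{xy}$ is not tree independent.
- Minimizing $\sum N_{xy}(1-\beta_{xy})^2$ gives $|f_{ab}|<1$ on tree edges, whereas a flow rule attains every real value there. By Theorem 3.2, this rule is not monotone.
- Bradley–Terry applied to the squared entries $N_{xy}^2$ is not reinforcing. Take $N_{ab}=5$, $N_{bc}=N_{ca}=3$, $N_{bd}=N_{da}=4$, and $N_{ax}=N_{xa}=1$ for the remaining alternatives $x$. Both $N$ and the all-ones dataset have value $0$, but their sum does not.

## 4 Nonbossiness

Tree independence gives each pair its own scale, so one might suspect that it introduces the link by assumption. It can be replaced by a condition adapted from mechanism design [18]: the data on a pair cannot move other alternatives without affecting the pair itself.

**Definition 4.1.** *A rule is* nonbossy *if $f(N)=f(N')$ whenever $N$ and $N'$ differ only on a pair $\{a,b\}$ and $f_{ab}(N)=f_{ab}(N')$.*

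**Theorem 4.2.** *A neutral rule is continuous, monotone, reinforcing and nonbossy if and only if it is a flow rule. In particular, nonbossiness can replace tree independence in Theorem 3.3.*

These axioms do not explicitly require the rule to attain every utility vector, or even a full-dimensional set of them. The proof (Appendix C) constructs a link near $\beta=0$ and then shows that there can be no nearest point at which it breaks down.

## 5 Separability

Separability asks that $f_{ab}(N)>0$ and $f_{ab}(N')>0$ imply $f_{ab}(N+N')>0$. The counterexample in [16] pools datasets that ask different questions. This suggests a restricted version.

**Definition 5.1.** *A dataset is a* round robin *if all its totals $n_{xy}$ are equal. A rule is* round-robin separable *if it is separable on pairs of round robins.*

**Theorem 5.2.** *A neutral flow rule is round-robin separable if and only if it is the expected-wins rule of a link.*

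Thus the axioms select exactly one estimator for each link, including links that are not log-concave. For a differentiable, strictly log-concave link, Lemma 2.3 shows that this estimator is the MLE only if $F'/F$ is proportional to $1-F$. That makes $F$ logistic, in line with [3]. For the Thurstone–Mosteller model, the selected estimator is therefore not the MLE.

One more axiom fixes the link. In a tree dataset, the product of the entries $N_{xy}$ along the path from $a$ to $b$ counts the chains of victories from $a$ to $b$. A rule satisfies *chain cancellation* if it ties $a$ and $b$ whenever this count equals the count from $b$ to $a$. This is an ordinal version of Jech's principle for indirect comparisons [13].

**Theorem 5.3.** *Up to a positive scale factor, the Bradley–Terry MLE is the only continuous, neutral, monotone, reinforcing and nonbossy rule that satisfies round-robin separability and chain cancellation. The same holds with tree independence in place of nonbossiness.*

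Jech's derivation assumes the expected-wins equations; here they are deduced. Both theorems are proved in Appendix D.

## 6 Pareto Efficiency and Pairwise Majority Consistency

Following [16], *Pareto efficiency* requires $f_{ab}(N)\ge0$ whenever $N_{ab}>N_{ba}$ and, for all other $x$, both $N_{ax}>N_{bx}$ and $N_{xa}<N_{xb}$. *Pairwise majority consistency* requires the utilities to weakly follow the strict majority relation whenever that relation is a linear order.

**Theorem 6.1.** *Every neutral flow rule is Pareto efficient, and violates both pairwise majority consistency and separability.*

The proof is in Appendix E. Pareto efficiency is thus implied by our axioms for neutral rules, and neither failure can be repaired by another estimator that keeps them.

## 7 Discussion

Convex loss minimization can be justified without assuming that the data come from any model. Under our axioms, the only other neutral rules are those with $\kappa\ne0$, such as fair bets, and these treat winning and losing asymmetrically.

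Our results concern real-weighted data and cardinal outputs. The proof uses two disjoint pairs, so it does not cover three alternatives. We leave open whether Theorem 4.2 holds without neutrality, and whether there is a comparable theorem for rules that output only a ranking.

## A Appendix for Section 2.2

Call $N_{xy}\varphi_{xy}(\beta)$ the *flow* on the arc $(x,y)$. Equation (1) says that the flow is a circulation, so the flow leaving any set equals the flow entering it. We write $\mathbf 1_A$ for the indicator of $A\subseteq X$. The following comparison argument is of a kind familiar from nonlinear networks [17].

**Lemma A.1.** *Fix a weight system. Let $\beta$ and $\beta'$ solve (1) for $N$ and $N+tE_{ab}$ respectively, where $t\ge0$. Suppose that $\delta=\beta'-\beta$ is nonconstant, and that $t=0$ or $\delta\notin C_{ab}$. Then $\kappa=0$, and there are $\emptyset\ne A\subsetneq X$ and $\eta>0$ with $\varphi_{xy}(\beta+\eta\mathbf 1_A)=\varphi_{xy}(\beta)$ whenever $N_{xy}>0$.*

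*Proof.* If $t=0$ or $a\notin\operatorname{argmax}\delta$, let $A=\operatorname{argmax}\delta$. Otherwise $b\notin\operatorname{argmin}\delta$, and we let $A=X\setminus\operatorname{argmin}\delta$. In both cases, no added comparison leaves $A$. Shift $\beta'$ so that $\delta>0$ on $A$ and $\delta<0$ elsewhere.

By (W1), passing from $\beta$ to $\beta'$ weakly lowers the weights leaving $A$ and weakly raises those entering $A$. The cut is balanced both times, so no crossing arc with $N_{xy}>0$ changes weight. For such an arc, $\varphi_{xy}$ is constant on the rectangle with opposite corners $(\beta_x,\beta_y)$ and $(\beta'_x,\beta'_y)$. Such an arc exists and its rectangle has interior, so $\kappa=0$.

For small $\eta$, adding $\eta\mathbf 1_A$ keeps each of these arcs in its rectangle. The weights of noncrossing arcs are unchanged because $\kappa=0$. □

### A.1 Proof of Lemma 2.2

Assume the stated conditions. Uniqueness follows from Lemma A.1 with $t=0$.

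For existence, first note that $\varphi(G,0)/\varphi(0,G)\to0$ as $G\to\infty$. This is assumed when $\kappa=0$. Otherwise, (W1) puts both $\varphi(0,0)$ and $\varphi(G,G)$ between numerator and denominator, so the ratio is at most $\exp(-|\kappa|G)$.

Let $S_x(\beta)$ be the left side of (1) minus the right side, so that $\sum_xS_x=0$. Put $B=(m-1)G$. By Brouwer's theorem, the map that clips $\beta+S(\beta)$ coordinatewise to $[0,B]$ has a fixed point $\beta\in[0,B]^X$. There, $S_x>0$ implies $\beta_x=B$, and $S_x<0$ implies $\beta_x=0$.

If $S\ne0$, both signs occur. As in [16, Appendix A], some interval $(\tau,\tau+G)\subseteq[0,B]$ then contains no utility. For the set $A$ of alternatives above this interval,
$$0<\sum_{x\in A}S_x\le\exp(\kappa\tau)\big(K\varphi(G,0)-\eta\varphi(0,G)\big),$$
where $K$ is the sum of the entries of $N$ and $\eta$ is its least positive entry. This is false for large $G$, so a solution exists.

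Conversely, suppose $\kappa=0$ and the system defines a flow rule. On a tree edge, $g(\beta_{ab})/g(-\beta_{ab})=N_{ba}/N_{ab}$. This nonincreasing function of $\beta_{ab}$ must take all positive values, so it tends to $0$.

If $g$ were constant near some $t_0$, choose $\beta$ with $\beta_{ab}=\beta_{bc}=t_0$. Put $N_{xy}=1/g(\beta_{xy})$ along a directed Hamiltonian cycle containing $a\to b\to c$, and zero elsewhere. Then $\beta$ solves (1), and still does after a small change of $\beta_b$. This contradicts uniqueness. □

### A.2 Proof of Lemma 2.3

Let $\varphi$ and $\varphi'$ represent $f$. Fix $\beta\in\mathbb R^X$ and put $\rho_{xy}=\varphi'_{xy}(\beta)/\varphi_{xy}(\beta)$. For every strictly positive circulation $J$, the dataset $(J_{xy}/\varphi_{xy}(\beta))$ has value $\beta$. Hence $(\rho_{xy}J_{xy})$ is a circulation.

By taking limits, the same holds when $J$ is the indicator of a directed cycle. So $\rho$ is constant on each directed cycle, and hence on all arcs. This common value is a function of $(\beta_a,\beta_b)$ alone, and also of $(\beta_c,\beta_d)$ alone for a disjoint pair. It is therefore constant.

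If $f$ is neutral, a transposition of alternatives multiplies the system by a positive constant whose square is $1$. So all $\varphi_{xy}$ coincide. The converse is immediate. □

## B Proofs of Theorems 3.2 and 3.3

Write $\|\delta\|=\max\delta-\min\delta$, which equals $\delta_{ab}$ on $C_{ab}$. Write $\pm C_{ab}=C_{ab}\cup C_{ba}$.

### B.1 Flow Rules Satisfy the Axioms

Reinforcement holds because (1) is linear in $N$.

On a tree dataset, (1) is equivalent to the edge equations $N_{xy}\varphi_{xy}(\beta)=N_{yx}\varphi_{yx}(\beta)$. By (W2), each involves only $\beta_{xy}$, and the edge differences are free coordinates on $V$. So each edge equation has a unique solution, which gives tree independence.

Adding $tE_{ab}$ with $t>0$ breaks the equation at $a$, so the value changes. If the change were outside $C_{ab}$, Lemma A.1 would give a second solution for $N$. This proves monotonicity.

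For $N$ on an axis-parallel segment $[N^0,N^1]\subset\Omega$, monotonicity gives $\|f(N)-f(N^0)\|\le\|f(N^1)-f(N^0)\|$. Hence $\|f(N)\|\le3\max_i\|f(N^i)\|$. By induction on the dimension, $f$ is bounded on each compact box in $\Omega$, and so is locally bounded. Its graph is closed by (1), so it is continuous.

### B.2 Forecasts and Residuals

From now on, $f$ is continuous, monotone and reinforcing. Reinforcement gives $f(\lambda N)=f(N)$ for rational $\lambda>0$, and continuity extends this to real $\lambda>0$. So for each value $\beta$, the closure $K_\beta$ of $f^{-1}(\beta)$ is a convex cone, and $K_\beta\cap\Omega=f^{-1}(\beta)$.

We use two observations repeatedly.

**(Transfer)** *If two datasets differ only on $\{a,b\}$ and have the same total there, their values differ by an element of $\pm C_{ab}$. The one with larger $N_{ab}$ has strictly larger $f_{ab}$.* To see this, first add the wins of $a$ and then remove the wins of $b$.

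**(Cut)** *Let $\emptyset\neq A\subsetneq X$. If $\delta\in\pm C_{ab}$ for all $a\in A$ and $b\notin A$, then $\delta$ is a multiple of $\mathbf 1_A$ in $V$.* Indeed, if $\delta$ is nonconstant, every crossing pair consists of a maximizer and a minimizer. So one side contains only maximizers and the other only minimizers.

A *forecast* for a value $\beta$ is an array $p$ with $p_{xy}=1-p_{yx}\in(0,1)$ such that
$$r_{xy}:=p_{xy}E_{xy}+p_{yx}E_{yx}\in K_\beta\qquad\text{for all pairs}.$$
Every dataset that is a nonnegative combination of the $r_{xy}$ then has value $\beta$. This includes $p$ itself and its restriction $p|_T$ to a spanning tree $T$.

The *residual* of an array $N$ at $\beta$ is the antisymmetric array
$$z_{xy}=N_{xy}-n_{xy}p_{xy}=N_{xy}p_{yx}-N_{yx}p_{xy}.$$
Let $Z_\beta$ be the convex cone of residuals of datasets with value $\beta$.

**Lemma B.1.** *Suppose that every value of $f$ has a forecast.*

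*(a) The forecast of $f(N)$ is unique and continuous in $N$.*

*(b) A dataset has value $\beta$ if and only if its residual at $\beta$ lies in $Z_\beta$.*

*(c) If the forecasts of $\beta^k$ converge to that of $\beta$, and $z^k\in Z_{\beta^k}$ converge to $z$, then $z\in Z_\beta$.*

*(d) No nonzero element of $Z_\beta$ is supported on a single pair.*

*Proof.* (a) Let $N^k\to N$ in $\Omega$, and let $p^k$ and $p$ be forecasts of their values. Any limit point $q\in[0,1]$ of $p^k_{ab}$ satisfies
$$f(N+qE_{ab}+(1-q)E_{ba})=f(N)=f(N+r_{ab}).$$
By (Transfer), $q=p_{ab}$. Constant sequences give uniqueness.

(b) Two datasets with the same residual become equal after adding nonnegative combinations of the $r_{xy}$ to each. So it suffices to show that $f(N+\lambda r_{ab})=\beta$, with $N\in\Omega$ and $\lambda\ge0$, implies $f(N)=\beta$.

Take the least such $\lambda$ and suppose it is positive. Put $M=N+\lambda r_{ab}$ and fix $0<\mu<\lambda\min(p_{ab},p_{ba})$. For $q\in[0,1]$, consider the dataset
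$$M_q=M-\mu\big(qE_{ab}+(1-q)E_{ba}\big).$$
By (a) and the intermediate value theorem, some $q$ equals the $ab$ entry of the forecast of $f(M_q)$. Then $f(M_q)=f(M)=\beta$, so $q=p_{ab}$. Thus $M_q=N+(\lambda-\mu)r_{ab}$, contradicting minimality.

(c) For small $\varepsilon>0$ and large $k$, part (b) gives $f(p^k+\varepsilon z^k)=f(p^k)$. Pass to the limit.

(d) Such an element is the residual of some $p+tE_{ab}$ with $t>0$, whose value is not $\beta$. □

### B.3 Tree Independence Gives Forecasts

**Lemma B.2.** *If $f$ is tree independent, there are increasing homeomorphisms $F_{xy}:\mathbb R\to(0,1)$ such that every $\beta\in V$ is a value with forecast $(F_{xy}(\beta_{xy}))$.*

*Proof.* On tree datasets containing the edge $ab$, the difference $f_{ab}$ is a continuous, strictly increasing function of $N_{ab}/n_{ab}$. Call its range $I_{ab}$ and its inverse $F_{ab}$. Then $I_{ab}=-I_{ba}$ is an open interval.

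If $\beta_{xy}\in I_{xy}$ on the edges of a spanning tree, the tree datasets with frequencies $F_{xy}(\beta_{xy})$ and arbitrary positive totals all have value $\beta$. Sending all totals but one to zero gives
$$F_{xy}(\beta_{xy})E_{xy}+F_{yx}(\beta_{yx})E_{yx}\in K_\beta\quad\text{for each edge of the tree}.\tag{3}$$
It remains to prove that $I_{ab}=\mathbb R$. Fix distinct $a,b,c$. In the datasets below, every other alternative has one win and one loss against $a$, and no other comparisons.

*The interval $I_{ab}+I_{bc}$ meets $I_{ac}$.* Let $N$ have unit weight on the cycle $a\to b\to c\to a$. Deleting the comparison $b\succ c$ from $N+E_{ab}+\varepsilon(E_{ba}+E_{ac})$ weakly raises $f_{ab}$ and leaves a tree dataset. Letting $\varepsilon\to0$, we get
$$f_{ab}(N)<f_{ab}(N+E_{ab})\le\sup I_{ab}.$$
The same argument applies to $bc$ and $ca$. Summing gives $\sup I_{ab}+\sup I_{bc}+\sup I_{ca}>0$. The reversed cycle shows that the sum of the infima is negative. So $0\in I_{ab}+I_{bc}+I_{ca}$.

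*The interval $I_{ab}+I_{bc}$ is contained in $I_{ac}$.* Otherwise it contains an endpoint of $I_{ac}$. Choose tree datasets $M^k\to M$ with edges $ab$ and $bc$, such that $f_{ac}(M^k)\in I_{ac}$ and $f_{ac}(M)$ is that endpoint. Put $q_k=F_{ac}(f_{ac}(M^k))$, which tends to $0$ or $1$. Applying (3) to the tree with edges $ab$ and $ac$ gives
$$f(M^k+q_kE_{ac}+(1-q_k)E_{ca})=f(M^k).$$
In the limit, adding $E_{ac}$ or $E_{ca}$ to $M$ has no effect. This contradicts monotonicity.

Since the triple was arbitrary, $I_{ab}+I_{bc}+I_{cb}\subseteq I_{ac}+I_{cb}\subseteq I_{ab}$. As $I_{bc}+I_{cb}$ is a neighborhood of $0$, we conclude that $I_{ab}=\mathbb R$. □

### B.4 Ignored Residuals Are Circulations

Call $\beta$ *regular* if every $\gamma$ near $\beta$ is a value with forecast $(F_{xy}(\gamma_{xy}))$, for some continuous, strictly increasing functions $F_{xy}$ defined near $\beta_{xy}$. Call an antisymmetric array *tree-supported* if it vanishes outside some spanning tree.

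**Lemma B.3.** *Suppose that every value has a forecast, and let $\beta$ be regular.*

*(a) The cone $Z_\beta$ has no nonzero tree-supported element.*

*(b) For each directed triangle, $Z_\beta$ contains the line through an array that is positive on its three arcs and zero on all other pairs.*

*(c) There are $w_{xy}=w_{yx}>0$ such that $Z_\beta$ consists of the antisymmetric $z$ with $\sum_yw_{xy}z_{xy}=0$ for all $x$.*

*Proof.* (a) Let $z\in Z_\beta$ vanish outside $T$. For small $\varepsilon>0$, the dataset $(p+\varepsilon z)|_T$ has value $\beta$ by Lemma B.1(b). By regularity, it is also the restriction to $T$ of the forecast of a nearby $\gamma$. So $\gamma=\beta$ and $z=0$.

(b) Take a spanning tree $T$ containing $ab$ and $bc$, and put
$$N^\varepsilon=r_{ab}+r_{bc}+\varepsilon\sum_{e\in T\setminus\{ab,bc\}}r_e.$$
Fix a small $\rho>0$. Let $t_\varepsilon$ be the largest $t\in[0,1]$ with $\|f(N^\varepsilon+tE_{ac})-\beta\|\le\rho$. Along a subsequence $\varepsilon\to0$, we have $t_\varepsilon\to t$ and $f(N^\varepsilon+t_\varepsilon E_{ac})\to\beta'$. Here $\beta'-\beta\in C_{ac}$ has norm at most $\rho$, and either $t=1$ or $\beta'_{ac}-\beta_{ac}=\rho$.

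Let $p'$ be the forecast of $\beta'$. By Lemma B.1(c), $Z_{\beta'}$ contains the limiting residual
$$z_{ac}=tp'_{ca},\qquad z_{cb}=p'_{bc}-p_{bc},\qquad z_{ba}=p'_{ab}-p_{ab},$$
which vanishes on all other pairs. These three entries are nonnegative and not all zero.

Normalize $z$ and let $\rho\to0$ along a subsequence. We obtain a nonzero element of $Z_\beta$ that is supported on the triangle and nonnegative on $a\to c\to b\to a$. By (a), all three entries are positive.

The reversed triangle gives another element. Some positive combination of the two vanishes on one pair of the triangle, and is therefore zero by (a). So the whole line lies in $Z_\beta$.

(c) Fix $o\in X$. Adding elements of the lines for triangles through $o$ turns any antisymmetric array into one supported on the star at $o$. By (a), $Z_\beta$ is exactly the span of these lines.

Let $v_{xy}$ be the class of $E_{xy}-E_{yx}$ modulo $Z_\beta$. The vectors $v_{xo}$, for $x\ne o$, form a basis of the quotient. By (b), for $x,y\ne o$,
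$$v_{xy}=\alpha_{xy}v_{xo}-\alpha_{yx}v_{yo}\qquad\text{with }\alpha_{xy},\alpha_{yx}>0.$$
For distinct $x,y,u\ne o$, part (b) also makes $v_{xy},v_{yu},v_{ux}$ dependent. Taking a determinant gives Kolmogorov's cycle condition,
$$\alpha_{xy}\alpha_{yu}\alpha_{ux}=\alpha_{yx}\alpha_{uy}\alpha_{xu}.$$
So $\alpha_{xy}/\alpha_{yx}=s_x/s_y$ for some positive numbers $s_x$.

Put $h_x=s_xv_{xo}$ and $h_o=0$. Put $w_{xy}=\alpha_{xy}/s_x$ and $w_{xo}=w_{ox}=1/s_x$. Then $w$ is symmetric, and $v_{xy}=w_{xy}(h_x-h_y)$ for all pairs. The class of $z$ is therefore $\sum_{x\ne o}\big(\sum_yw_{xy}z_{xy}\big)h_x$. It vanishes exactly when the stated equations hold for $x\ne o$. The equation at $o$ follows from these by antisymmetry. □

### B.5 Each Weight Depends on Two Utilities

Now let $f$ be tree independent. By Lemma B.2, every $\beta$ is regular, so Lemma B.3 gives weights $w_e(\beta)$. Normalize them so that one fixed pair has weight $1$. The elements of $Z_\beta$ supported on a triangle are the multiples of the array with entries $1/w_e(\beta)$ around it. By Lemma B.1(c), this line is continuous in $\beta$. Hence the weights are continuous.

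**Lemma B.4.** *If $d\notin e\cup e'$, then $w_e/w_{e'}$ does not depend on $\beta_d$.*

*Proof.* Any two pairs avoiding $d$ are joined by a chain of adjacent pairs avoiding $d$. So assume $e=ab$ and $e'=bc$.

Fix $\beta$, with forecast $p$. Let $M$ have entries $M_{xy}=1/(w_{xy}(\beta)p_{yx})$ on the arcs of $a\to b\to c\to a$, plus $r_{ua}$ for each $u\notin\{a,b,c,d\}$. Let $\Gamma$ be the set of $\gamma$ at which the residual of $M$ lies in $Z_\gamma$. By Lemma B.3(c), $\beta\in\Gamma$.

For $x\ne d$ and $q\in(0,1)$, consider the dataset $N(x,q)=M+qE_{dx}+(1-q)E_{xd}$. The equation at $d$ in Lemma B.3(c) says that the residual on $dx$ is zero. Hence
$$f(N(x,q))=\gamma\iff\gamma\in\Gamma\ \text{ and }\ F_{dx}(\gamma_{dx})=q.$$
So for every $\gamma\in\Gamma$ and *every* $x\ne d$, (Transfer) gives $\gamma-\beta\in\pm C_{dx}$. By (Cut), $\gamma=\beta+t\mathbf 1_d$ for some $t$. Every real $t$ occurs, because $q$ is arbitrary.

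Along this line, the equation at $b$ reads $w_{ab}(\gamma)M_{ab}p_{ba}=w_{bc}(\gamma)M_{bc}p_{cb}$. So the ratio is constant. □

We separate the variables by Möbius inversion, as in the Hammersley–Clifford theorem. Regard $L_e=\log w_e$ as a shift-invariant function on $\mathbb R^X$. Let $\beta^U$ agree with $\beta$ on $U$ and vanish elsewhere. For $S\subseteq X$, put
$$L_e^S(\beta)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}L_e(\beta^U).$$
Then $L_e=\sum_SL_e^S$, and $L_e^S$ depends only on the coordinates in $S$. By Lemma B.4, $L_e^S=L_{e'}^S$ if some element of $S$ lies outside $e\cup e'$.

Suppose $S\not\subseteq e$ and $S\not\subseteq e'$. Choose $d\in S\setminus e$ and $d'\in S\setminus e'$. Since $m\ge4$, some pair $e''$ avoids both, and so $L_e^S=L_{e''}^S=L_{e'}^S$. Call this common function $\Lambda^S$, and set $\Lambda^\emptyset=0$. Then
$$\psi_e:=L_e-\sum_S\Lambda^S=\sum_{S\subseteq e}(L_e^S-\Lambda^S)$$
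is continuous and depends only on the two coordinates in $e$.

The difference $\psi_e(\beta+\tau\mathbf 1_X)-\psi_e(\beta)$ is the same for all $e$. Comparing two disjoint pairs shows that it does not depend on $\beta$. It is then additive and continuous in $\tau$, so it equals $\kappa\tau$ for a constant $\kappa$.

Define $\varphi_{xy}(\beta)=\exp(\psi_{xy}(\beta))F_{yx}(\beta_{yx})$. These functions are positive and continuous, and satisfy (W2). By Lemmas B.1(b) and B.3(c), $f(N)=\beta$ if and only if (1) holds.

### B.6 The Weights Are Monotone

Suppose that $\varphi_{ca}(\beta+t\mathbf 1_a)<\varphi_{ca}(\beta)$ for some $\beta$ and $t>0$. Pick a third alternative $b$. For small $\eta>0$, put
$$\beta'=\beta+t\mathbf 1_a-\eta\mathbf 1_c,\qquad\rho_{xy}=\varphi_{xy}(\beta')/\varphi_{xy}(\beta).$$
By continuity, $\rho_{ca}<\rho_{bc}$. Also $\rho_{bc}<\rho_{cb}$, because $\varphi_{cb}/\varphi_{bc}$ is a strictly increasing function of $\beta_{bc}$. So $\rho_{bc}=\theta\rho_{ca}+(1-\theta)\rho_{cb}$ for some $\theta\in(0,1)$. Set
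$$N_{bc}=\frac1{\varphi_{bc}(\beta)},\qquad N_{ca}=\frac{\theta}{\varphi_{ca}(\beta)},\qquad N_{cb}=\frac{1-\theta}{\varphi_{cb}(\beta)}.$$
For $x\notin\{a,b,c\}$, set $N_{xb}=1/\varphi_{xb}(\beta)$ and $N_{bx}=1/\varphi_{bx}(\beta)$. Let all other entries except $N_{ab}$ be zero.

Equation (1) now holds outside $\{a,b\}$, for both $\beta$ and $\beta'$. Choose $N_{ab}>0$ to satisfy the equation at $a$, once for $\beta$ and once for $\beta'$. The equation at $b$ follows by summation.

We obtain two datasets that differ only in $N_{ab}$ and have values $\beta$ and $\beta'$. But $\delta=\beta'-\beta$ satisfies $\delta_a>\delta_b>\delta_c$, so $\delta\notin\pm C_{ab}$. This contradiction shows that each weight is nondecreasing in its second argument.

The rule $f^*(N)=-f(N^\top)$ is also monotone. It is described by (1) with weights $\varphi^*_{xy}(s,t)=\varphi_{yx}(-t,-s)$, and $\varphi^*_{cb}/\varphi^*_{bc}$ is again strictly increasing in $\beta_{bc}$. The same argument applied to $f^*$ shows that each $\varphi_{xy}$ is nonincreasing in its first argument. This proves (W1) and Theorem 3.2. □

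### B.7 Proof of Theorem 3.3

By Theorem 3.2 and Lemma 2.3, the first five axioms describe the flow rules with a common $\varphi$. The system $\varphi^*$ has constant $-\kappa$, and equals $\varphi$ when $\kappa=0$. So, by Lemma 2.3, reversal symmetry is equivalent to $\kappa=0$.

In that case, put $\ell'=-g$. The conditions of Lemma 2.2 become the stated conditions on $\ell$, since a differentiable convex function has a continuous derivative. Equation (1) is the first-order condition of the convex objective. Uniqueness of $\ell$ follows from Lemma 2.3. □

## C Proof of Theorem 4.2

Let $f$ be a flow rule, and let $N,N'$ be as in Definition 4.1. By Lemma B.2, their values have the same $r_{ab}$. Add a multiple of $r_{ab}$ to one dataset to equalize the totals on $ab$; its value does not change. By (Transfer), the two datasets now coincide. So $f$ is nonbossy.

Conversely, let $f$ be neutral, continuous, monotone, reinforcing and nonbossy. We prove that it is tree independent.

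**Claim C.1.** *Every value has a forecast.*

*Proof.* Let $f(N)=\beta$. Let $S$ be the set of $(s,t)\ge0$ with $f_{ab}(N+sE_{ab}+tE_{ba})=\beta_{ab}$. By nonbossiness, all these datasets have value $\beta$, so $S$ is closed and convex. It contains $0$, and has empty interior by monotonicity.

If $(s,t)\in S$, the intermediate value theorem gives a point of $S$ strictly between $(s+1,t)$ and $(s,t+1)$. So $S$ is a ray with direction $(q,1-q)$ for some $q\in(0,1)$. By scaling, $\varepsilon N+qE_{ab}+(1-q)E_{ba}$ has value $\beta$ for all $\varepsilon>0$. Let $\varepsilon\to0$. □

**Claim C.2.** *A value $\beta$ is regular if $Z_\beta$ has no nonzero tree-supported element.*

*Proof.* Let $p$ be the forecast of $\beta$ and $T$ a spanning tree. Consider datasets $q$ on $T$ with unit totals. For $q$ in a small box around $p|_T$, the residual of $q$ at $f(q)$ is zero. Otherwise, normalized residuals would have a nonzero tree-supported limit in $Z_\beta$, by Lemma B.1(a) and (c). So on this box, the forecast of $f(q)$ agrees with $q$ on $T$.

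Suppose $q,q'$ in the box differ only on the edge $e$, and let $A$ be one side of $T-e$. For any pair $ab$ crossing this cut, restrict the two forecasts to the tree $T-e+ab$. The restrictions have values $f(q)$ and $f(q')$, and differ only on $ab$. By (Transfer) and (Cut), $f(q')-f(q)$ is a multiple of $\mathbf 1_A$.

Consequently, for each $xy\in T$, the difference $f_{xy}(q)$ depends only on $q_{xy}$. It is continuous and strictly increasing. So the values $f(q)$ fill a neighborhood of $\beta$, on which the forecasts for edges of $T$ have the required form. Apply this to every $T$. □

**Claim C.3.** *The vector $0$ is regular.*

*Proof.* By neutrality, the all-ones dataset has value $0$, with forecast $1/2$, and $Z_0$ is invariant under permutations. Suppose $z\in Z_0$ is nonzero and tree-supported. Then some row $a$ has exactly one nonzero entry $z_{ab}$.

Averaging over the permutations that fix $a$ gives $\bar z\in Z_0$ with $\bar z_{ax}=z_{ab}/(m-1)$ for all $x\ne a$, and zero on the other pairs. This is the residual of the all-ones dataset plus only wins of $a$, or plus only losses of $a$. By monotonicity, that dataset does not have value $0$. This contradicts Lemma B.1(b), so Claim C.2 applies. □

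**Claim C.4.** *Every vector is regular.*

*Proof.* Identify $V$ with the zero-sum vectors under the Euclidean norm. The regular vectors form an open set containing $0$. If the claim fails, take a nonregular $\beta$ of least norm $R>0$. Let $B$ be the open ball of radius $R$ about $0$.

*Forecasts on the closed ball.* The slices of $B$ on which $\gamma_{xy}$ is constant are connected. So the forecasts on $B$ are $F_{xy}(\gamma_{xy})$, for continuous, strictly increasing functions on $(-\sqrt2R,\sqrt2R)$.

For $\gamma\in\bar B$, at most one pair has $|\gamma_{xy}|=\sqrt2R$. Take a spanning tree avoiding that pair. As $\theta\uparrow1$, the forecasts of $\theta\gamma$ restricted to this tree converge to a dataset, whose value is $\gamma$. By Lemma B.1(a), the full forecasts converge to that of $\gamma$. Hence the $F_{xy}$ extend continuously to the closed interval and give the forecasts on $\bar B$. In particular, $\beta$ is a value. Let $p$ be its forecast.

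*A constraint on tree-supported residuals.* Let $z\in Z_\beta$ be nonzero and vanish outside a spanning tree $T$. Orient the edges of $T$ so that $z_e\ge0$. Let $u_e\in V$ be the indicator of the tail side of $T-e$, and put $\nu_e=\langle\beta,u_e\rangle$. For distinct $e,e_0\in T$ with $z_e>0$ and $\nu_{e_0}\ne0$, we show that
$$\nu_e+t\nu_{e_0}\le0\quad\Longrightarrow\quad u_e+tu_{e_0}\in\pm C_{e_0}.\tag{4}$$

Since $\pm C_{e_0}$ is closed, we may assume the inequality is strict. Let $\delta=u_e+tu_{e_0}+\eta\sum u_{e'}$, where the sum is over $e'\notin\{e,e_0\}$ with $z_{e'}>0$. For small $\eta>0$, we have $\langle\beta,\delta\rangle<0$. So $\beta'=\beta+\varepsilon\delta\in B$ for small $\varepsilon>0$. Let $p'$ be its forecast.

On each edge $e'\ne e_0$ of $T$, the difference $p'_{e'}-p_{e'}$ is positive if $z_{e'}>0$ and zero otherwise. Give $e'$ frequency $p'_{e'}$ and a positive total with $n_{e'}(p'_{e'}-p_{e'})=z_{e'}$. Give $e_0$ a large total $n$, and compare two choices for its frequency:

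- With frequency $p_{e_0}+z_{e_0}/n$, the dataset has residual $z$ at $\beta$, so its value is $\beta$.
- With frequency $p'_{e_0}$, its value is $\beta'$.

By (Transfer), $\delta\in\pm C_{e_0}$. Letting $\eta\to0$ proves (4).

*Signs.* The $u_e$ span $V$, so some $\nu_{e_0}$ is nonzero. For $e\ne e_0$, the vector $u_e$ is nonconstant and equal at the ends of $e_0$, so $u_e\notin\pm C_{e_0}$. Thus (4) with $t=0$ forces $\nu_e>0$ for every $e\ne e_0$ in the support of $z$. Such an edge exists by Lemma B.1(d). Using it in place of $e_0$, we get $\nu_e>0$ on the entire support.

Reversing an edge negates $\nu_e$. It follows that $-z\notin Z_\beta$ for every nonzero tree-supported $z\in Z_\beta$.

*Stars.* Suppose $T$ is the star at $o$, and $x,y$ are two leaves in the support of $z$. By the previous step, their edges have $u$-vectors $\operatorname{sgn}(\beta_x)\mathbf 1_x$ and $\operatorname{sgn}(\beta_y)\mathbf 1_y$, with $\beta_x,\beta_y\ne0$. For a sufficiently negative $t$, (4) gives
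$$\operatorname{sgn}(\beta_x)\mathbf 1_x+t\operatorname{sgn}(\beta_y)\mathbf 1_y\in\pm C_{yo}.$$
The coordinate at $o$ must be a maximum or a minimum, which forces $\beta_x\beta_y<0$. Together with Lemma B.1(d), this shows that every nonzero star-supported element of $Z_\beta$ has exactly two leaves in its support, and that their utilities have opposite signs.

*The contradiction.* Apply Lemma B.3(b) at $\theta\beta$ and let $\theta\uparrow1$. By Lemma B.1(c), each triangle supports a line in $Z_\beta$. A generator of this line is nonzero on all three pairs, since $Z_\beta$ contains no tree-supported line.

By Claim C.2, there is a nonzero tree-supported $z\in Z_\beta$. Adding elements of the triangle lines moves its support into the star at $o$. The result is nonzero, since otherwise $-z\in Z_\beta$. Let $x,y$ be its two leaves, so that $\beta_x\beta_y<0$.

Using the line of the triangle $oxy$, we can likewise move the support to the star at $x$, or to the star at $y$. This gives $\beta_o\beta_y<0$ and $\beta_o\beta_x<0$. Three real numbers cannot have pairwise opposite signs. □

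By Claim C.4 and the connectedness of slices, the forecasts on all of $V$ are $F_{xy}(\beta_{xy})$, for continuous, strictly increasing $F_{xy}:\mathbb R\to(0,1)$. If $\sup F_{ab}<1$, then tree datasets with $f_{ab}\to\infty$ would converge within $\Omega$, contradicting continuity. The same applies to $F_{ba}$, so $F_{ab}$ is onto.

Every tree dataset therefore matches the forecast of some vector on its edges, and $f_{ab}(N)=F_{ab}^{-1}(N_{ab}/n_{ab})$ there. So $f$ is tree independent, and Theorem 3.2 applies. □

## D Proofs of Theorems 5.2 and 5.3

### D.1 Proof of Theorem 5.2

Each link defines an expected-wins rule, by Lemma 2.2. On a round robin with totals $n$, this rule satisfies
$$\frac1n\sum_{y\ne x}N_{xy}+\frac12=\sum_{y\in X}F(\beta_x-\beta_y).$$
The function $s\mapsto\sum_yF(s-\beta_y)$ is strictly increasing. So the rule ranks alternatives by their numbers of wins, and is round-robin separable.

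Conversely, let a neutral flow rule be round-robin separable. We first use a separation argument in the style of Young [22, 23]. Parameterize the positive round robins with unit totals as $N=\frac12+Y$, with $Y$ antisymmetric.

The sets $\{f_{ab}>0\}$ and $\{f_{ab}<0\}$ are nonempty, open, convex and disjoint. So they lie in the opposite open half-spaces of a hyperplane $H$. By (Transfer), every tie is a limit of points from both sets. Hence the ties are exactly the parameters in $H$, and $0\in H$.

By neutrality, $H$ contains every $Y$ that is invariant under the swap $\sigma$ of $a$ and $b$. It also contains every $Y$ with zero row sums, since $\beta=0$ then solves (1). If rows $a$ and $b$ of $Y$ have equal sums, then $Y$ is the sum of the arrays $(Y+\sigma Y)/2$ and $(Y-\sigma Y)/2$, which are of these two kinds. By dimension, $a$ and $b$ are tied exactly when they have equally many wins.

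Now use the form (2). Take distinct $a,b,x,y$, and $\beta$ with $\beta_a=\beta_b=s$, $\beta_x=t$ and $\beta_y=t'$. Let $p$ be its forecast. Let $z$ be the antisymmetric array with entries $1/w$ on the arcs of $a\to x\to y\to a$, and zero on the other pairs.

For small $\varepsilon>0$, both $p$ and $p+\varepsilon z$ are round robins with value $\beta$. So $a$ and $b$ have equally many wins in each. Subtracting gives $1/w(s,t)=1/w(s,t')$. Since $w$ is symmetric, it is constant, and (2) is the expected-wins system. □

### D.2 Proof of Theorem 5.3

By Theorems 3.2, 4.2 and 5.2, the axioms other than chain cancellation characterize the expected-wins rules. On a tree edge, such a rule has $f_{xy}=D(\log(N_{xy}/N_{yx}))$, where
$$D(u)=F^{-1}\!\left(\frac{1}{1+\exp(-u)}\right)$$
is odd, continuous and strictly increasing.

Take a tree containing a three-edge path with log-odds $u$, $v$ and $-u-v$. Chain cancellation gives $D(u)+D(v)=D(u+v)$. So $D(u)=\lambda u$ with $\lambda>0$, and the rule is $\lambda$ times the Bradley–Terry MLE. Conversely, linearity of $D$ gives chain cancellation on every path. □

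## E Proof of Theorem 6.1

*Pareto efficiency.* Assume the Pareto condition and suppose $\beta_a\le\beta_b$. Subtracting the equation (1) at $b$ from that at $a$ gives
$$\begin{aligned}0={}&2\big[N_{ab}\varphi(\beta_a,\beta_b)-N_{ba}\varphi(\beta_b,\beta_a)\big]+\sum_{x\ne a,b}\big[N_{ax}\varphi(\beta_a,\beta_x)-N_{bx}\varphi(\beta_b,\beta_x)\big]\\&+\sum_{x\ne a,b}\big[N_{xb}\varphi(\beta_x,\beta_b)-N_{xa}\varphi(\beta_x,\beta_a)\big].\end{aligned}$$
By (W1), every bracket is positive, a contradiction.

*Pairwise majority consistency.* Let $N$ be the all-ones dataset plus $E_{ab}$. It is a limit of datasets whose majority order begins $c\succ a\succ b$, and of datasets whose majority order begins $a\succ b\succ c$. Majority consistency and continuity would force $f_{ab}(N)=0$. But monotonicity gives $f_{ab}(N)>0$.

*Separability.* We adapt [16, Example 6.2]. Let $M_{ax}=M_{xa}=1$ for $x\notin\{a,b\}$, with all other entries zero. For a third alternative $c$, put
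$$N^1=M+2E_{cb}+E_{bc},\qquad N^2=M+2E_{ba}+E_{ab}.$$
These are tree datasets with $f_{ac}=0$.

Let $\beta=f(N^1+N^2)$. By (2), the residuals on the arcs of $a\to c\to b\to a$ have a common sign. If $\beta_{ac}\ge0$, they are nonpositive. Then $F(\beta_{cb})\ge2/3$ and $F(\beta_{ba})\ge2/3$, which contradicts $\beta_{ac}+\beta_{cb}+\beta_{ba}=0$. Hence $\beta_{ac}<0$.

Add $\varepsilon E_{ac}$ to both datasets. For small $\varepsilon>0$, each ranks $a$ above $c$, while their sum ranks $c$ above $a$. □
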